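\documentclass[DIV=10]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\addtokomafont{disposition}{\rmfamily}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Learned Regularization beyond the Spectral Model: Memoryless Training Noise and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In this paper we determine when a reconstruction trained with one noise distribution remains accurate under another. For linear spectral filters it suffices that the training noise has the larger variances, and this relation was expected to extend to general architectures. We show that it has to be replaced by a factorization. Consider additive noise on $\R^N$ and measurements that have a density. The risk of optimally trained reconstructions under real noise $\nu$ is at most $C$ times their risk under the training noise $\mu$, for all priors and all continuous losses, if and only if $\mu=\tilde\nu*\xi$, where $\nu\le C\tilde\nu$ and $\xi$ is the law of a L\'evy process at an independent exponential time. The condition is sufficient for every architecture with a trainable input offset.

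For the squared error and an unrestricted architecture we prove three further results. Blind training with exponentially distributed variance controls the error under all weaker Gaussian white noise with the factor $25$, for every forward operator, dimension and square-integrable prior. No training noise does this for arbitrary small perturbations: the worst-case factor is always at least exponential in $N$. Finally, for a compact injective operator in infinite dimensions, every a-priori choice of vanishing training noise with a continuous positive likelihood fails to converge on exact data for a Baire-generic prior on the unit ball.
\end{abstract}

\section{Introduction}

A learned reconstruction method has no regularization parameter in the classical sense. Its place is taken by the noise that is added to simulated measurements during training. Since the noise of a real device is never known exactly, a regularization theory for such methods has to say which real noise is covered by a given training noise.

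For linear methods this question is well understood. Optimal spectral filters and optimal Tikhonov regularizers are computed in \cite{chung,alberti}, and convergence of the former is proved in \cite{kabri}. The cost of ignoring the noise covariance is studied in \cite{banert}, and adversarially trained filters in \cite{explainable}. Our starting point is the work of Burger and Kabri \cite{BK}, who define convergent data-driven regularizations in terms of the training distributions. They show that a learned spectral filter converges whenever the variances of the training noise dominate those of the real noise. In particular, white training noise is an a-priori choice that needs only the noise level. They close with the expectation that this relation between the two noises is largely independent of the architecture.

Much less is known about nonlinear methods. Deterministic mechanisms for hallucinations are described in \cite{kernel}. In practice one often trains with a random noise level, which is called blind training \cite{zhang}. The distribution of this level is optimized for a given problem in \cite{onesize}, and the recent analyses \cite{bddm,shen} recover the noise level under the assumption of a low intrinsic dimension. In decision theory, Blackwell's comparison of experiments \cite{blackwell} says that noise $\nu$ is more informative than noise $\mu$ exactly if $\mu=\nu*\xi$ for some distribution $\xi$ (cf.\ \cite{torgersen}). This presumes that the reconstruction is trained anew for $\nu$. A decision rule that is not adapted to the experiment can be harmed by better data (see e.g.\ \cite{morris,iqbal}), and we are not aware of a comparison theorem for a reconstruction that is trained once and then kept fixed.

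Our main result is such a theorem, with the optimal constant. We call a distribution \emph{memoryless} if it is the law of a L\'evy process at an independent exponential time. These are the geometrically infinitely divisible laws of \cite{klebanov}. For finitely many measurements with a density, Theorem~\ref{thm:main} shows that the real risk never exceeds the optimal training risk, whatever the prior and the continuous loss, if and only if
\[
\text{training noise}\;=\;\text{real noise}\;+\;\text{independent memoryless noise}.
\]
It shows more generally which pairs of distributions allow a factor $C$. Sufficiency holds for any risk minimizer in an architecture that is closed under shifts of the input. Gaussian noise has no nontrivial memoryless part. As a consequence, halving the level of Gaussian white noise in $N$ measurements has the exact worst-case factor $2^N$.

For the squared error and an unrestricted architecture we obtain more. White noise with exponentially distributed variance is memoryless, and training with it covers Gaussian white noise of \emph{all} lower positive levels with the factor $25$ (Theorem~\ref{thm:blind}). The only assumption on the prior is a finite second moment. If the noise level is drawn uniformly instead, no dimension-free factor exists (Theorem~\ref{thm:uniform}). We then show that the full generality of the spectral result is out of reach. Every training noise on $\R^N$, $N\ge26$, loses an exponential factor for some bounded prior and some arbitrarily small real noise (Theorem~\ref{thm:exp}). In infinite dimensions, every a-priori choice that has a continuous positive likelihood and vanishes in the sense of Assumption~\ref{ass:vanish} fails to converge for a generic prior on the unit ball (Theorem~\ref{thm:veto}). This resembles Bakushinskii's veto \cite{bakushinskii}, but it applies although the noise level is known.

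Several tools come from other fields. Time reversal from an exponential time is classical \cite{nagasawa} and is used for generative models in \cite{christensen}. The proof of Theorem~\ref{thm:detect} follows the idea behind Phillips' characterization of positive contraction semigroups \cite{phillips}. Our negative results rest on the sharp Young inequality \cite{beckner,brascamp}. They are related to Stone's condition for universal consistency \cite{stone} and to the failure of the density theorem for balls in Hilbert space \cite{preiss,PRT}. The use of Baire category for priors goes back to \cite{freedman}.

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:main} contains the comparison theorem. We treat blind training in Section~\ref{sec:blind} and the limits of a-priori choices in Section~\ref{sec:limits}. The different noise models are compared in Section~\ref{sec:comp}.

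\section{Data-Driven Regularization with General Architectures}\label{sec:setting}

We first recall the setting of \cite{BK}. We then describe the reconstruction operators and the class of noise distributions that we study.

\subsection{Forward operator, noise and risk}

Let $A:X\to Y$ be a compact injective operator between infinite-dimensional real Hilbert spaces, with singular system $\{\sigma_n;u_n,v_n\}_{n\in\N}$ and nonincreasing $\sigma_n$. We write $X_N=\operatorname{span}\{u_1,\dots,u_N\}$, and
\[
A_Nx=(\sigma_n\langle x,u_n\rangle)_{n\le N}\in\R^N
\]
for the measurement at resolution $N$. Our positive results hold for every Borel forward map $F:X\to\R^N$, while our negative results use only $A_N$ and $A$.

The ground truth $x$ is drawn from a prior $\pi$, and the noise $\epsilon$ is independent of $x$. A \emph{loss} is a continuous function $\ell:X\times X\to[0,\infty)$. The risk of a Borel map $R:\R^N\to X$ under noise $\nu$ is
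\[
\cE(R;\nu)=\E_{x\sim\pi,\,\epsilon\sim\nu}\big[\ell\big(x,R(F(x)+\epsilon)\big)\big].
\]
As in \cite{BK}, we set $\Pi_n=\E_{x\sim\pi}[\langle x,u_n\rangle^2]$ and $\Delta_n(\nu)=\E_{\epsilon\sim\nu}[\epsilon_n^2]$, and we call $\boldsymbol\delta(\nu)=\sup_n\Delta_n(\nu)^{1/2}$ the noise level. For $F=A_N$, the squared error and centered noise, a spectral filter $R(y)=\sum_n g_ny_nu_n$ has the risk
\begin{equation}\label{eq:spectral}
\cE(R;\nu)=\sum_{n\le N}\big((1-\sigma_ng_n)^2\Pi_n+g_n^2\Delta_n(\nu)\big)+\sum_{n>N}\Pi_n .
\end{equation}
Thus, if $\Delta_n(\nu)\le C\Delta_n(\mu)$ for all $n$ and some $C\ge1$, then
\begin{equation}\label{eq:transfer}
\cE(R;\nu)\le C\,\cE(R;\mu).
\end{equation}
This estimate carries convergence, and any convergence rate, from the training noise $\mu$ to the real noise $\nu$. It is the estimate that we want to understand in general.

Throughout, $[z]$ is the point mass at $z$, and $\gamma_t$ denotes both $\mathcal N(0,t\operatorname{Id})$ and its density. The characteristic function of $\mu$ is $\hat\mu$. We use $|\cdot|$ for the Euclidean norm of a vector, the volume of a set and the mass of a nonnegative measure. Densities refer to Lebesgue measure.

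\subsection{Learned reconstruction operators}

\begin{definition}
Let $\cE(R;\mu)<\infty$. We call $R$ \emph{$\mu$-optimal} if it minimizes $\cE(\cdot\,;\mu)$ among all Borel maps. We call it \emph{shift-optimal} for $\mu$ if $\cE(R(\cdot+h);\mu)\ge\cE(R;\mu)$ for all $h\in\R^N$.
\end{definition}

The first notion models an unrestricted architecture. For the squared error, the $\mu$-optimal maps are the versions of the conditional mean of $x$ given the training measurement. The second notion is much weaker. It is satisfied by a risk minimizer in any architecture with a trainable input offset, for example in any network whose first layer is fully connected and has a bias.

Optimal maps need not be continuous. The following standard observation is a sufficient substitute.

\begin{lemma}\label{lem:lusin}
Let $y$ be a random vector in $\R^N$, let each $\eta_k$ be independent of $y$, and let $\eta_k\to0$ in probability. If the Borel map $R$ is continuous or $y$ has a density, then $R(y+\eta_k)\to R(y)$ in probability.
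\end{lemma}

\begin{proof}
The first case is clear. In the second case, the law of $y+\eta_k$ converges to that of $y$ in total variation, because translations are continuous in $L^1$. By Lusin's theorem, for each $\varepsilon>0$ there is a compact set $K$ with $\PP(y\notin K)<\varepsilon$ on which $R$ is uniformly continuous. For large $k$, both $y$ and $y+\eta_k$ lie in $K$ with probability at least $1-2\varepsilon$.
\end{proof}

\subsection{Memoryless noise}

\begin{definition}
A distribution $\xi$ on $\R^N$ is \emph{memoryless} if it is the law of $L_T$, where $L$ is a L\'evy process with $L_0=0$ and $T$ is an independent exponential time of mean one. Equivalently, $\hat\xi=1/(1+\psi)$, where $e^{-t\psi}$ is the characteristic function of $L_t$.
\end{definition}

The point mass $[0]$ is memoryless. Compound Poisson processes give the compound geometric laws $\sum_{j\ge0}p(1-p)^j\kappa^{*j}$, where $p\in(0,1]$ and $\kappa$ is any distribution. A standard Brownian motion $W$ gives our main example,
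\begin{equation}\label{eq:mudelta}
\mu_\delta=\text{law of }\delta W_T=\int_0^\infty e^{-t}\,\gamma_{t\delta^2}\,dt .
\end{equation}
It has covariance $\delta^2\operatorname{Id}$, so the spectral model cannot distinguish it from Gaussian white noise. We will need the following compactness property.

\begin{lemma}\label{lem:closed}
Let $\mu,\nu$ be distributions on $\R^N$ and $C\ge1$. Let $\xi_k$ be memoryless, let $\tilde\nu_k\ge\nu/C$ be finite measures, and let $\tilde\nu_k*\xi_k\to\mu$ weakly. Then $\mu=\tilde\nu*\xi$ with a memoryless $\xi$ and a distribution $\tilde\nu\ge\nu/C$.
\end{lemma}

\begin{proof}
Choose $r$ with $\nu(|e|\le r)\ge1/2$. Then $\xi_k(|e|>K+r)\le2C\,(\tilde\nu_k*\xi_k)(|e|>K)$ for all $K$, so $\{\xi_k\}$ is tight. The same argument now shows that $\{\tilde\nu_k\}$ is tight. Along a subsequence we obtain weak limits with $\mu=\tilde\nu*\xi$ and $\tilde\nu\ge\nu/C$.

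Write $\hat\xi_k=1/(1+\psi_k)$. By tightness, the $\psi_k$ are uniformly bounded near the origin. Since $|\psi_k|^{1/2}$ is subadditive (cf.\ \cite{bergforst}), they are uniformly bounded on bounded sets. Hence $\hat\xi$ has no zeros, and $\psi_k$ converges pointwise to the continuous function $\psi=1/\hat\xi-1$. By L\'evy's continuity theorem, $e^{-t\psi}$ is a characteristic function for every $t>0$. Thus $\xi$ is memoryless.
\end{proof}

\section{Training Noise versus Real Noise}\label{sec:main}

In this section we characterize the pairs of noise distributions for which \eqref{eq:transfer} is valid independently of the learning problem. We need no assumption on $\mu$ or $\nu$.

\begin{theorem}[Comparison of noise distributions]\label{thm:main}
Let $\mu,\nu$ be distributions on $\R^N$ and let $C\ge1$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] There are a memoryless distribution $\xi$ and a distribution $\tilde\nu$ such that
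\[
\mu=\tilde\nu*\xi\qquad\text{and}\qquad\nu\le C\tilde\nu .
\]
\item[(ii)] Estimate \eqref{eq:transfer} holds for every forward map, prior and loss and every $R$ that is shift-optimal for $\mu$, provided that $R$ is continuous or that $F(x)+\epsilon$, $\epsilon\sim\nu$, has a density.
\item[(iii)] Estimate \eqref{eq:transfer} holds for $F=A_N$, every nondegenerate Gaussian prior on $X_N$, every loss and every $\mu$-optimal $R$.
\end{enumerate}
In particular, the factor $C=1$ is valid if and only if $\mu=\nu*\xi$ with $\xi$ memoryless.
\end{theorem}

\begin{proof}
\emph{(i) implies (ii).} Let $\xi$ be the law of $L_T$. For $p\in(0,1)$, let $\xi_p$ be the law of $L_{pT}$, so that $\hat\xi_p=1/(1+p\psi)$. Comparing characteristic functions gives $\xi=p\,\xi_p+(1-p)\,\xi*\xi_p$, and therefore
\begin{equation}\label{eq:renewal}
\cE(R;\mu)=p\,\cE(R;\tilde\nu*\xi_p)+(1-p)\int\cE(R(\cdot+h);\mu)\,\xi_p(dh).
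\end{equation}
By shift-optimality, the integral is at least $\cE(R;\mu)$, which is finite. It follows that
\[
\cE(R;\nu*\xi_p)\le C\,\cE(R;\tilde\nu*\xi_p)\le C\,\cE(R;\mu).
\]
As $p\to0$ we have $L_{pT}\to0$ in probability. Lemma~\ref{lem:lusin} and Fatou's lemma yield \eqref{eq:transfer}.

Statement (iii) is a special case of (ii). We prove that it implies (i) in three steps.

\emph{Step 1: Reduction to test functions.} Let $f\ge0$ be bounded and Lipschitz on $\R^N$, and suppose that $\Phi(h)=\int f(e+h)\,\mu(de)$ is minimal at $h=0$. We claim that
\begin{equation}\label{eq:dual}
\int f\,d\nu\le C\int f\,d\mu .
\end{equation}
The function $f_0=\gamma_1(0)-\gamma_1*\mu$ is nonnegative, bounded and Lipschitz, and
\[
\int f_0(e+h)\,\mu(de)=\gamma_1(0)-(2\pi)^{-N}\int\cos\langle\omega,h\rangle\,e^{-|\omega|^2/2}\,|\hat\mu(\omega)|^2\,d\omega .
\]
This has a strict global minimum at $h=0$ and tends to the larger value $\gamma_1(0)$ at infinity. It suffices to prove \eqref{eq:dual} for $f+\varepsilon f_0$ with any $\varepsilon>0$. Hence we may assume that
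\begin{equation}\label{eq:strict}
\inf_{|h|\ge r}\Phi(h)>\Phi(0)\qquad\text{for all }r>0 .
\end{equation}
For $s>0$, take the Gaussian prior on $X_N$ with $A_Nx\sim\gamma_{s^2}$ and the loss
\[
\ell(x,a)=f(A_Na-A_Nx)+\big(|A_Na|-s^2\big)_+ .
\]
Given the training measurement $y$, the noise has the distribution
\[
\mu_y(de)\propto\exp\Big(\frac{2\langle y,e\rangle-|e|^2}{2s^2}\Big)\,\mu(de).
\]
The conditional expected loss of an output $a$ with $A_Na=y+h$ is
\[
G_y(h)=\int f(e+h)\,\mu_y(de)+\big(|y+h|-s^2\big)_+ .
\]
This function is continuous in $(y,h)$ and coercive in $h$, so there is a Borel selection $h(y)$ of minimizers. The map $R_s$ with values in $X_N$ and $A_NR_s(y)=y+h(y)$ is $\mu$-optimal. Comparison with $h=-y$ shows that its loss never exceeds $2\|f\|_\infty$.

Now fix $z,\epsilon\in\R^N$, let $A_Nx=sz$ and $y=sz+\epsilon$, and let $s\to\infty$. The exponential weight in $\mu_y$ tends to one pointwise. It is at most $\exp(|y|^2/2s^2)$, which stays bounded, so $\mu_y\to\mu$ in total variation. For large $s$ we have $|y|\le s^2-1$, and $G_y(h(y))\le G_y(0)$ gives $\Phi(h(y))\le\Phi(0)+o(1)$. By \eqref{eq:strict} we get $h(y)\to0$, and thus $\ell(x,R_s(y))\to f(\epsilon)$. Dominated convergence shows that
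\[
\cE(R_s;\nu)\to\int f\,d\nu\qquad\text{and}\qquad\cE(R_s;\mu)\to\int f\,d\mu .
\]
Hence (iii) implies \eqref{eq:dual}.

\emph{Step 2: Separation.} Consider the convex cone
\[
\mathcal K=\big\{\gamma_1*(\rho+\mu*\kappa-|\kappa|\,\mu)\ \big|\ \rho,\kappa\text{ finite nonnegative measures}\big\}\subset L^1(\R^N).
\]
Suppose that $\gamma_1*(C\mu-\nu)$ is not in its closure. By the Hahn--Banach theorem, some $g\in L^\infty$ defines a functional that is nonnegative on $\mathcal K$ and negative at this element. The function $f=g*\gamma_1$ is bounded and Lipschitz. The choice $(\rho,\kappa)=([z],0)$ shows that $f\ge0$, and the choice $(0,[h])$ shows that $\Phi(h)\ge\Phi(0)$. At the same time $C\int f\,d\mu<\int f\,d\nu$, which contradicts \eqref{eq:dual}. Therefore there are $\rho_k,\kappa_k$ such that
\[
r_k=(C+|\kappa_k|)\,\mu-\mu*\kappa_k-\nu-\rho_k
\]
satisfies $\|\gamma_1*r_k\|_{L^1}\to0$. In particular, $\hat r_k\to0$ pointwise.

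\emph{Step 3: Factorization.} The compound geometric law
\[
\xi_k=\frac{C}{C+|\kappa_k|}\sum_{j\ge0}\Big(\frac{\kappa_k}{C+|\kappa_k|}\Big)^{*j}
\]
is memoryless and satisfies $(C+|\kappa_k|)\,\xi_k-\kappa_k*\xi_k=C[0]$. With $\tilde\nu_k=(\nu+\rho_k)/C$ we obtain
\[
\mu-\tilde\nu_k*\xi_k=\frac1C\,r_k*\xi_k .
\]
By L\'evy's continuity theorem, $\tilde\nu_k*\xi_k\to\mu$ weakly, and Lemma~\ref{lem:closed} yields (i).
\end{proof}

There are thus only two universal ways in which training noise can cover real noise. It can contain the real noise as a mixture component of weight $1/C$, and memoryless noise can be added at no cost in the factor.

\begin{remark}[Local minima]
Suppose that (i) holds with $\xi=\mu_\delta$. Then (ii) remains true if shift-optimality is only required for $|h|\le r$, with any $r>0$. Indeed, the fourth moment gives $\xi_p(|h|>r)=O(p^2)$. The integral in \eqref{eq:renewal} is then at least $(1-O(p^2))\,\cE(R;\mu)$, and the proof goes through. So the estimate holds at every local minimum of the training risk of a network with an input offset.
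\end{remark}

\begin{remark}[Infinitely many measurements]
Let $\mu,\nu$ be distributions on $\R^\N$. Their marginals satisfy (ii) at every resolution with the same $C$ if and only if (i) holds on $\R^\N$, with a $\xi$ whose finite-dimensional marginals are memoryless. One direction follows by projection. For the other, take a factorization at each resolution. By the proof of Lemma~\ref{lem:closed}, a diagonal subsequence of the factors converges on every finite set of coordinates, and Kolmogorov's extension theorem applies.
\end{remark}

For the most common training noise, only the first of the two mechanisms is available.

\begin{corollary}[Light tails]\label{cor:gauss}
Let $\int e^{\langle a,e\rangle}\mu(de)<\infty$ for all $a\in\R^N$. Then the statements of Theorem~\ref{thm:main} hold if and only if $\nu\le C\mu$. For centered Gaussians with diagonal covariances and $0<\Delta_n(\nu)\le\Delta_n(\mu)$, the best factor is
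\[
C=\prod_{n\le N}\sqrt{\frac{\Delta_n(\mu)}{\Delta_n(\nu)}} .
\]
\end{corollary}

\begin{proof}
A convolution factor $\xi$ of $\mu$ also has all exponential moments. If $\xi$ is the law of $L_T$ and $m(a)=\E[e^{\langle a,L_1\rangle}]$, this means $\int_0^\infty e^{-t}m(a)^t\,dt<\infty$. So $m(a)<e$ for all $a$, which forces $L_1=0$ and $\xi=[0]$. For the Gaussians, the ratio of the densities is maximal at the origin.
\end{proof}

The losses in Step 1 are adapted to the noise. For $C=1$ and, for example, Gaussian real noise or exact data, the factorization is already forced by the task of detecting a single feature.

\begin{theorem}[Detection]\label{thm:detect}
Suppose that $\hat\nu$ has no zeros, and let $F=A_N$ and $\ell(x,a)=|\langle a-x,u_{N+1}\rangle|$. Assume that $\cE(R;\nu)\le\cE(R;\mu)$ for every $\mu$-optimal $R$ and every prior such that $\langle x,u_{N+1}\rangle\in\{0,1\}$ and $A_Nx$ has a positive density. Then $\mu=\nu*\xi$ with $\xi$ memoryless.
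\end{theorem}

\begin{proof}
Up to a positive factor, every real $g\in L^1(\R^N)$ equals $b-a$ with $a,b>0$ and $\int(a+b)=1$. Let $A_Nx$ have the subprobability density $a$ on the class $\langle x,u_{N+1}\rangle=0$ and $b$ on the other class. With $D=\{\mu*g>0\}$, the map $R=1_D\,u_{N+1}$ is $\mu$-optimal. Its risk under any noise $\rho$ is $\int b-\int_D\rho*g$, so the hypothesis gives $\int_D\nu*g\ge\int(\mu*g)_+$. For $m=p\nu+(1-p)\mu$ with $p\in(0,1)$, we obtain $\int(m*g)_+\ge\int(\mu*g)_+$. Applying this to $-g$ as well yields
\begin{equation}\label{eq:contraction}
\|\mu*g\|_{L^1}\le\|m*g\|_{L^1}.
\end{equation}
For every distribution $\rho$ we have $\|\rho*(e^{i\langle\omega,\cdot\rangle}\gamma_t)\|_{L^1}\to|\hat\rho(\omega)|$ as $t\to\infty$. By \eqref{eq:contraction}, applied to real and imaginary parts, a zero of $\hat m$ would be a zero of $\hat\mu$ and hence of $\hat\nu$. So $\hat m$ has no zeros, and $m*L^1$ is dense in $L^1$ by Wiener's theorem.

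The map $m*g\mapsto\mu*g$ therefore extends to a contraction of $L^1$ that commutes with translations and preserves integrals. Such an operator is the convolution with a distribution $\kappa$ (see \cite{rudin} for both facts). Thus $m=p\nu+(1-p)\,m*\kappa$, which means $m=\nu*\sum_jp(1-p)^j\kappa^{*j}$. We let $p\to0$ and apply Lemma~\ref{lem:closed} with $C=1$.
\end{proof}

\section{Blind Training}\label{sec:blind}

From now on the loss is $\ell(x,a)=\|a-x\|^2$, and all priors have a finite second moment. We study training with Gaussian white noise of a random level that is not revealed to the reconstruction.

\subsection{Exponentially distributed variance}

For the noise $\mu_\delta$ from \eqref{eq:mudelta}, the learned reconstruction becomes a martingale when the noise is removed gradually. This allows us to control each noise level separately, although the training risk is only an average over the levels.

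\begin{theorem}[Dimension-free transfer]\label{thm:blind}
Let $F:X\to\R^N$ be any Borel map, and let $R$ be $\mu_\delta$-optimal for the squared error and a prior with finite second moment. Then for all $\tau>0$,
\begin{equation}\label{eq:white}
\cE(R;\gamma_{\tau^2})\le9\,e^{\tau^2/\delta^2}\,\cE(R;\mu_\delta).
\end{equation}
If $\nu$ has a density and is invariant under orthogonal maps, then
\begin{equation}\label{eq:iso}
\E_{x\sim\pi,\,\epsilon\sim\nu}\Big[e^{-|\epsilon|^2/(N\delta^2)}\,\|R(F(x)+\epsilon)-x\|^2\Big]\le9\,\cE(R;\mu_\delta).
\end{equation}
\end{theorem}

\begin{proof}
Let $x,W,T$ be independent, and set $Y_t=F(x)+\delta W_t$ and $d_t=\|R(Y_t)-x\|^2$. Then $R(Y_T)=\E[x\,|\,Y_T]$ and $\E[d_T]=\cE(R;\mu_\delta)$. For $s\ge0$ define
\[
(Z_s,M_s)=\begin{cases}\big(Y_{T-s},R(Y_{T-s})\big)&\text{if }s<T,\\ (x,x)&\text{if }s\ge T,\end{cases}
\]
where $Z_s$ takes values in the disjoint union of $\R^N$ and $X$. For $0=s_0<\dots<s_k$ we claim that
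\begin{equation}\label{eq:martingale}
M_{s_k}=\E[x\,|\,Z_{s_0},\dots,Z_{s_k}].
\end{equation}
The event $\{T>s_k\}$ is determined by $Z_{s_k}$, and on its complement the claim is trivial. Conditionally on this event, $T'=T-s_k$ is again exponential with mean one and independent of $(x,W)$. Hence $(x,Z_{s_k})$ has the training distribution. The increments $Z_{s_j}-Z_{s_k}=\delta(W_{T'+s_k-s_j}-W_{T'})$, $j<k$, are jointly independent of this pair. This proves \eqref{eq:martingale}.

Doob's inequality gives $\E[\max_j\|M_{s_j}-M_0\|^2]\le4\,\E[d_T]$. Since $\|M_0-x\|^2=d_T$, the triangle inequality gives $\E[\max_j\|M_{s_j}-x\|^2]\le9\,\E[d_T]$. We apply this to the first $k$ terms of an independent i.i.d.\ sequence of exponential times, and let $k\to\infty$. Such a sequence almost surely visits any given subset of $(0,\infty)$ of positive measure, so
\begin{equation}\label{eq:maximal}
\E\Big[\operatorname*{ess\,sup}_{0<t<T}d_t\Big]\le9\,\cE(R;\mu_\delta).
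\end{equation}

Let $S$ be a finite, possibly randomized stopping time of $W$, such that $(S,W)$ is independent of $(x,T)$ and $W_S$ has a density. Let $V_k$ be independent of all these variables and uniform on $[0,1/k]$. Almost surely, $d_{S+V_k}1_{\{S+V_k<T\}}$ is at most the essential supremum in \eqref{eq:maximal}. By the strong Markov property and Lemma~\ref{lem:lusin}, it converges to $d_S1_{\{S<T\}}$ in probability. Fatou's lemma gives
\[
\E[e^{-S}d_S]=\E[d_S1_{\{S<T\}}]\le9\,\cE(R;\mu_\delta).
\]
The choice $S=\tau^2/\delta^2$ proves \eqref{eq:white}.

For \eqref{eq:iso}, let $\rho$ be an independent copy of $|\epsilon|$, and let $S$ be the first time at which $\delta|W_t|=\rho$. Given $\rho$, the direction of $W_S$ is uniform and independent of $S$, so $\delta W_S\sim\nu$. Optional stopping of $|W_t|^2-Nt$ gives $\E[S\,|\,\rho]=\rho^2/(N\delta^2)$. By Jensen's inequality, $\E[e^{-S}\,|\,\rho]\ge e^{-\rho^2/(N\delta^2)}$, and \eqref{eq:iso} follows.
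\end{proof}

Since $F$ is arbitrary, noise with a known invertible covariance and an unknown level is covered by whitening. In the vanishing noise limit we obtain a nonlinear counterpart of the white-noise theorem of \cite{BK} for isotropic real noise.

\begin{corollary}[Convergence]\label{cor:conv}
Let $F=A_N$, and let $R$ be $\mu_\delta$-optimal for the squared error and a prior with finite second moment. Then
\[
\sup_{0<\tau\le\delta}\cE(R;\gamma_{\tau^2})\le25\,\cE(R;\mu_\delta)\le25\Big(\sum_{n\le N}\frac{\delta^2\Pi_n}{\sigma_n^2\Pi_n+\delta^2}+\sum_{n>N}\Pi_n\Big).
\]
The right-hand side tends to zero as $\delta\to0$ and $N\to\infty$, without any coupling of the two limits. For orthogonally invariant $\nu$ with a density and $\boldsymbol\delta(\nu)\le\delta$, and for all $k,K>0$,
\[
\PP_{x\sim\pi,\,\epsilon\sim\nu}\Big(\|R(A_Nx+\epsilon)-x\|^2>K\,\cE(R;\mu_\delta)\Big)\le\frac1k+\frac{9e^k}{K}.
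\]
\end{corollary}

\begin{proof}
We use $9e<25$ and compare $R$ with the filter $g_n=\sigma_n\Pi_n/(\sigma_n^2\Pi_n+\delta^2)$ in \eqref{eq:spectral}. The limit follows by dominated convergence, since $\sum_n\Pi_n<\infty$. For the last claim, note that $\PP(|\epsilon|^2>kN\delta^2)\le1/k$. On the complementary event we use \eqref{eq:iso} and Markov's inequality.
\end{proof}

\subsection{Uniformly distributed noise level}

Not every blind training has this property. The obstruction is a rare class of images whose training measurements resemble the real measurements of the common class.

\begin{lemma}\label{lem:twoclass}
Let $\alpha,\beta$ be distributions on $\R^N$ with finite second moments, and let $w\in(0,1]$. Suppose that $\mu*\alpha$ and $\mu*\beta$ have densities $a$ and $b$, that $\nu*\alpha$ has a density, and that
\[
(\nu*\alpha)\big(\{wb>a\}\big)\ge\frac14 .
\]
Then, for $F=A_N$, there is a prior such that every $\mu$-optimal $R$ satisfies $\cE(R;\nu)>0$ and $\cE(R;\nu)\ge\cE(R;\mu)/(64w)$. The prior has bounded support if $\alpha$ and $\beta$ do.
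\end{lemma}

\begin{proof}
With probability $1/(1+w)$, let $x\in X_N$ with $A_Nx\sim\alpha$. Otherwise let $x\in X_N+Hu_{N+1}$ with $A_Nx\sim\beta$. For large $H$, comparison with the zero map gives $\cE(R;\mu)\le\E[\|x\|^2]\le2wH^2$. Almost everywhere on $\{wb>a\}$ we have $\langle R,u_{N+1}\rangle=Hwb/(a+wb)>H/2$. The first class alone therefore contributes at least $\frac12\cdot\frac14\cdot\frac{H^2}{4}$ to $\cE(R;\nu)$.
\end{proof}

\begin{theorem}\label{thm:uniform}
Let $\mu$ be the law of $\delta VZ$, where $Z\sim\gamma_1$ and $V$ is independent and uniform on $[0,2]$. There is an absolute constant $c>0$ such that, for $F=A_N$ and all large $N$, some prior has $\cE(R;\gamma_{\delta^2})>cN^{1/4}\,\cE(R;\mu)$ for every $\mu$-optimal $R$.
\end{theorem}

\begin{proof}
By scaling let $\delta=1$, and take $\alpha=[0]$ and $\beta=\nu=\gamma_1$. The shell $\Sigma=\{y:\big||y|^2-N\big|\le3\sqrt N\}$ satisfies $\nu(\Sigma)\ge7/9$ by Chebyshev's inequality. For $y\in\Sigma$ and $0\le t\le N^{-1/2}$,
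\[
\log\frac{\gamma_{1+t}(y)}{\gamma_1(y)}=-\frac N2\log(1+t)+\frac{t|y|^2}{2(1+t)}\ge-\frac{Nt^2}{2}-\frac{3\sqrt N\,t}{2}\ge-2 .
\]
Since $\PP(V^2\le N^{-1/2})=N^{-1/4}/2$, we have $b\ge\frac12e^{-2}N^{-1/4}\gamma_1$ on $\Sigma$.

The shell has radial width at most $6$, so $\mu(\Sigma)\le\E[3/|Z|]\le3/\sqrt{N-2}$. By Markov's inequality, $a<12\gamma_1/\sqrt{N-2}$ on $\Sigma$, except on a set of $\nu$-measure at most $1/4$. Hence Lemma~\ref{lem:twoclass} applies with $w=24e^2N^{1/4}/\sqrt{N-2}$ for large $N$.
\end{proof}

\section{Limits of A-Priori Choices}\label{sec:limits}

In the spectral model, one training noise covers all real noise below a given level, whether isotropic or not. We now show that this is impossible for the unrestricted architecture. We use the sharp Young inequality \cite{beckner,brascamp} in the form
\begin{equation}\label{eq:young}
\iint f_1(z)f_2(z-z')f_3(z')\,dz\,dz'\le\Big(\frac34\Big)^{n/2}\prod_{j=1}^3\|f_j\|_{L^{3/2}(\R^n)} .
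\end{equation}
It implies that every square-integrable kernel in high dimension has a level set whose points are linked much more strongly to the origin than to each other.

\begin{lemma}\label{lem:level}
Let $\lambda=(3/4)^{3n/8}$, let $q\ge0$ be a nonzero element of $L^2(\R^n)$, and let $D$ be a Borel set with $\int_{D^c}q^2\le\lambda^3\int_Dq^2$. Then there is $\theta>0$ such that $U=\{h\in D\,|\,q(h)>\theta\}$ has finite positive volume,
\[
\big|\{h\notin D\,|\,q(h)>\lambda\theta\}\big|\le2\lambda|U|,
\]
and, for all $c\in\R^n$,
\[
\frac1{|U|^2}\int_U\int_Uq(c+z-z')\,dz\,dz'\le8\lambda\theta .
\]
\end{lemma}

\begin{proof}
Let $U_\theta=\{h\in D\,|\,q(h)>\theta\}$ and $Q=\int_Dq^2=\int_0^\infty2\theta|U_\theta|\,d\theta$. Define
\[
G_1(\theta)=\frac{\sqrt\lambda}{8\theta^{3/2}}\int_{\{q>\lambda\theta\}}q^{3/2},\qquad
G_2(\theta)=\frac1\lambda\big|\{h\notin D\,|\,q(h)>\lambda\theta\}\big| .
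\]
Fubini's theorem gives
\[
\int_0^\infty2\theta\,G_1\,d\theta=\frac12\int q^2\le Q,\qquad\int_0^\infty2\theta\,G_2\,d\theta=\lambda^{-3}\int_{D^c}q^2\le Q .
\]
So there is $\theta$ such that $U=U_\theta$ has positive volume and $G_1(\theta)+G_2(\theta)\le2|U|$. The bound on $G_2$ is the first claim. The bound on $G_1$ shows that $g=q1_{\{q>\lambda\theta\}}$ satisfies $\|g\|_{L^{3/2}}\le7\lambda^{-1/3}\theta|U|^{2/3}$, because $16^{2/3}<7$. The constant in \eqref{eq:young} equals $\lambda^{4/3}$, so
\[
\int_U\int_Ug(c+z-z')\,dz\,dz'\le\lambda^{4/3}\|g\|_{L^{3/2}}|U|^{4/3}\le7\lambda\theta|U|^2 .
\]
Since $q-g\le\lambda\theta$, the second claim follows.
\end{proof}

\subsection{Fixed resolution}

The first consequence needs no assumption on the training noise. In particular, its level may be arbitrarily large compared to the real noise.

\begin{theorem}[Exponential loss]\label{thm:exp}
Let $N\ge26$, $F=A_N$ and $\delta>0$, and let $\mu$ be any distribution on $\R^N$. Then there are a prior with bounded support and a real noise $\nu=\frac12([h]+[-h])$ with $|h|\le\delta$ such that every $\mu$-optimal $R$ satisfies $\cE(R;\nu)>0$ and
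\[
\cE(R;\nu)\ge2^{-10}\Big(\frac43\Big)^{3N/8}\cE(R;\mu).
\]
If $\mu$ has a square-integrable density, one can take $h=0$. If $\mu$ has no bounded density, the factor can be made arbitrarily large.
\end{theorem}

\begin{proof}
First let $\mu$ have a density $q\in L^2$. We apply Lemma~\ref{lem:level} with $n=N$ and a large ball $D$. Let $\alpha$ be uniform on $U$, and let $\beta=\nu=[0]$. Then $b=q>\theta$ on $U$, while $a=q*\alpha$ has $\alpha$-mean at most $8\lambda\theta$. By Markov's inequality, Lemma~\ref{lem:twoclass} applies with $w=16\lambda$, which is at most one for $N\ge26$.

Every other $\mu$ has no bounded density. In that case, for each $M$ there is a ball with $\mu(B_r(c))\ge M|B_r|$. Otherwise the averages of $\mu$ over small balls, and hence their weak limit $\mu$, would have densities bounded by $M$. Let $\alpha$ be uniform on $B_r(0)$. The density $a$ of $\mu*\alpha$ has integral one, so by averaging there is $h\in B_\delta(0)$ with $\int a(z+h)\,\alpha(dz)\le1/|B_\delta|$. Thus $a<2/|B_\delta|$ on at least half of $B_r(h)$. If $\beta$ is uniform on $B_{2r}(h-c)$, then $b\ge2^{-N}M$ on $B_r(h)$. Hence Lemma~\ref{lem:twoclass} applies with $w=2^{N+1}/(M|B_\delta|)$, which is arbitrarily small for large $M$.
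\end{proof}

\subsection{Fixed prior}

The prior in Theorem~\ref{thm:exp} depends on the training noise. We now fix the prior and let the noise vanish, as in the definition of convergence over a prior in \cite{BK}.

Let $B$ be the closed unit ball of $X$ with the norm topology, and let $\mathcal P$ be the Polish space of distributions on $B$ with weak convergence. We describe an a-priori choice of training noise by continuous likelihoods $p_\delta:Y\to(0,\infty)$ that do not depend on the prior. The learned reconstruction is
\begin{equation}\label{eq:bayes}
R_{\delta,\pi}(y)=\frac{\int x\,p_\delta(y-Ax)\,\pi(dx)}{\int p_\delta(y-Ax)\,\pi(dx)} .
\end{equation}
It is continuous because $AB$ is compact. If $p_\delta$ is a density of the first $N(\delta)$ coefficients $\langle y,v_n\rangle$, then \eqref{eq:bayes} is the unique continuous optimal map. Gaussian white noise on all of $Y$ corresponds to $p_\delta(y)=\exp(-\|y\|^2/2\delta^2)$. We write $q_\delta=p_\delta\circ A$ and denote the error on exact data by
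\[
E_\delta(\pi)=\E_{x\sim\pi}\big[\|R_{\delta,\pi}(Ax)-x\|^2\big].
\]

\begin{assumption}\label{ass:vanish}
As $\delta\to0$, the training noise vanishes in at least one of the following two senses.
\begin{enumerate}
\item[(a)] For all $n\in\N$ and $\eta\in(0,1)$,
\[
\int_{X_n\cap(2B\setminus\eta B)}q_\delta^2\;\Big/\int_{X_n\cap\eta B}q_\delta^2\longrightarrow0 .
\]
\item[(b)] For all $n\in\N$, we have $E_\delta(\pi)\to0$ uniformly over the priors on $X_n\cap B$.
\end{enumerate}
\end{assumption}

Condition (b) only asks for uniform convergence on each of the well-posed finite-dimensional subproblems. Condition (a) is easy to check.

\begin{remark}\label{rem:examples}
Let $N(\delta)\to\infty$ and $\tau(\delta)\to0$. Condition (a) holds if $p_\delta$ is a mixture of centered Gaussian densities with covariances at most $\tau(\delta)^2\operatorname{Id}$. It also holds if $p_\delta$ is a mixture of products of bounded symmetric unimodal densities with variances at most $\tau(\delta)^2$.

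To see this, set all but the first $n$ coordinates to zero. The product of two mixture components is then a multiple of a density with second moment at most $n\tau(\delta)^2$. For Gaussians this holds because precision matrices add, and in the unimodal case it follows from Chebyshev's integral inequality. The fraction of its mass outside $\{|y|\le\sigma_n\eta\}$ thus tends to zero uniformly, and we integrate over the pairs of components. The same argument covers white noise on $Y$ of level $\tau(\delta)$.
\end{remark}

\begin{theorem}[No universal a-priori choice]\label{thm:veto}
Let the likelihoods $p_\delta$ be continuous and positive, and let Assumption~\ref{ass:vanish} hold. Then all $\pi$ in a dense $G_\delta$ subset of $\mathcal P$ satisfy $\Pi_n>0$ for all $n$ and
\[
\limsup_{\delta\to0}E_\delta(\pi)\ge1-\E_{x\sim\pi}\big[\|x\|^2\big]>0 .
\]
\end{theorem}

\begin{proof}
Let $M(\pi)=\E_{x\sim\pi}[\|x\|^2]$. On $2B$, the function $q_\delta$ is continuous and bounded above and away from zero. Skorokhod's representation and dominated convergence therefore show that $E_\delta$ and $M$ are continuous on $\mathcal P$. The sets $\{M<1\}$ and $\{\Pi_n>0\}$ are open and dense, and the sets
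\[
\mathcal G_k=\big\{\pi\in\mathcal P\ \big|\ E_\delta(\pi)>1-M(\pi)-1/k\text{ for some }\delta<1/k\big\}
\]
are open. By Baire's theorem, it suffices to show that each $\mathcal G_k$ is dense.

Let $\pi_0$ be uniform on distinct points $a_1,\dots,a_I\in X_{n_0}$ with $\|a_i\|<1$. Such priors are dense in $\mathcal P$. Take $\eta>0$ with $\|a_i\|+\eta<1$ for all $i$ and $\|a_i-a_j\|>3\eta$ for $i\ne j$. Let $n\ge n_0$, $\lambda=(3/4)^{3n/8}$ and $D=X_n\cap\eta B$. We apply Lemma~\ref{lem:level} on $X_n$, with $q=q_\delta1_{2B}$ in case (a) and $q=q_\delta1_D$ in case (b). This is possible for all small $\delta$. Let $\alpha$ be uniform on the resulting set $U$, and consider
\[
\pi'\propto\sum_{i\le I}\big([a_i]*\alpha+\sqrt\lambda\,[a_i]\big).
\]
For this prior, let $P(i,z)$ be the posterior mass of the atom $a_i$ at the exact data of $x=a_i+z$. We claim that for small $\delta$, with $i$ uniform and $z\sim\alpha$,
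\begin{equation}\label{eq:atom}
\E[1-P(i,z)]\le11I\sqrt\lambda .
\end{equation}
Before normalization, this atom has the posterior weight $\sqrt\lambda\,q(z)>\sqrt\lambda\,\theta$.

In case (a), Lemma~\ref{lem:level} shows that the diffuse components have total weight at most $8I\lambda\theta$ on average. For $j\ne i$ we have $a_i-a_j+z\notin D$. So the other atoms have total weight at most $I\lambda^{3/2}\theta$, except with probability at most $2I\lambda$. Thus $\E[1-P]\le8I\sqrt\lambda+I\lambda+2I\lambda$, which gives \eqref{eq:atom}.

In case (b), we first show that the whole posterior concentrates. Let $\pi$ be any prior on $X_n\cap B$, let $j\le n$, and let $\tilde\pi\propto(2+\langle x,u_j\rangle)\,\pi$. Then $\pi\le3\tilde\pi$. By \eqref{eq:bayes}, the difference $\langle R_{\delta,\tilde\pi}(y)-R_{\delta,\pi}(y),u_j\rangle$ is at least one third of the posterior variance of the $j$-th coordinate under $\pi$. On exact data, the $\pi$-mean of this variance is therefore at most $3\sqrt{E_\delta(\pi)}+3\sqrt{3E_\delta(\tilde\pi)}$. By (b), the mean posterior mass outside $x+\eta B$ tends to zero uniformly in $\pi$. For $\pi'$ and small $\delta$, it contributes at most $\sqrt\lambda$ to \eqref{eq:atom}. Inside $x+\eta B$, only the $i$-th diffuse component competes with $a_i$, with weight $\int q(z-z')\,\alpha(dz')$. By Lemma~\ref{lem:level}, it contributes at most $8\sqrt\lambda$. This proves \eqref{eq:atom}.

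Fix such a $\delta<1/k$. Let $H_i=(1-\|a_i\|^2)^{1/2}$ and $m>n$, and define $\pi\in\mathcal P$ by
\[
\pi\propto\sum_{i\le I}\big([a_i]*\alpha+\sqrt\lambda\,[a_i+H_iu_m]\big).
\]
Since $Au_m\to0$, the posterior masses $P_m(i,z)$ of the shifted atoms converge to $P(i,z)$. Choose $m$ with $\E[1-P_m]\le12I\sqrt\lambda$. For $x=a_i+z$ we have $\langle R_{\delta,\pi}(Ax)-x,u_m\rangle\ge H_iP_m$, and $H_i^2P_m^2\ge H_i^2-2(1-P_m)$. It follows that
\[
E_\delta(\pi)\ge\frac{1-M(\pi_0)-24I\sqrt\lambda}{1+\sqrt\lambda}.
\]
As $\eta\to0$ and $n\to\infty$, the priors constructed in this way converge to $\pi_0$, and they eventually belong to $\mathcal G_k$.
\end{proof}

In this theorem the operator is injective, the test images follow the training prior, and the data are exact. The error in the construction is a high-frequency feature that is rare in training but is inserted into most reconstructions.

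\section{Comparison of all noise models}\label{sec:comp}

Table~\ref{tab:comp} collects the worst-case factors in \eqref{eq:transfer}. We discuss what they mean for the two defining properties of a regularization.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c|c|c}
Training noise & Real noise & Loss & Factor & Reference\\ \hline
$\nu*\xi$, $\xi$ memoryless & $\nu$ & all & $1$ & Theorem~\ref{thm:main}\\
$\gamma_{\delta^2}$ & $\gamma_{\tau^2}$, $0<\tau\le\delta$ & all & $(\delta/\tau)^N$ & Corollary~\ref{cor:gauss}\\ \hline
$\mu_\delta$ & $\gamma_{\tau^2}$, $0<\tau\le\delta$ & squared & $\le25$ & Theorem~\ref{thm:blind}\\
level uniform in $[0,2\delta]$ & $\gamma_{\delta^2}$ & squared & $\ge cN^{1/4}$ & Theorem~\ref{thm:uniform}\\
density in $L^2$ & none & squared & $\ge2^{-10}(4/3)^{3N/8}$ & Theorem~\ref{thm:exp}\\
no bounded density & $\pm h$, $|h|\le\delta$ & squared & unbounded & Theorem~\ref{thm:exp}
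\end{tabular}
\caption{Worst-case ratio of real risk to training risk for the unrestricted architecture, under the hypotheses of the cited results. The lower bounds are for large $N$.}
\label{tab:comp}
\end{table}

\subsection{Continuity}

A continuous positive likelihood yields a continuous reconstruction for every prior with bounded support. The density of $\mu_\delta$ is positive and integrable, but for $N\ge2$ it tends to infinity at the origin. If the prior has bounded support and $A_Nx$ has a bounded density, Bayes' formula still defines a continuous map. Indeed, its numerator and denominator are convolutions of an integrable function with a bounded one.

For general priors this fails. If $N\ge2$ and $\pi$ charges exactly the points $x_j=u_1/j+(-1)^ju_{N+1}$, $j\in\N$, then a continuous $\mu_\delta$-optimal map would satisfy $R(A_Nx_j)=x_j$. This is impossible, since $A_Nx_j$ converges and $x_j$ does not.

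\subsection{Convergence}

With $\mu_\delta$, the error under Gaussian white noise of any level in $(0,\delta]$ converges for every prior with finite second moment. Up to a constant, it does so at least as fast as for the optimal spectral filter at level $\delta$. For priors with bounded support whose finite-dimensional marginals have bounded densities, the operators are also continuous. For this family of real noise they then form a regularization that converges over the prior in the sense of \cite{BK}.

The choices in Remark~\ref{rem:examples} behave in the opposite way. If their likelihood is continuous and positive, they give continuous operators for all priors on $B$, but by Theorem~\ref{thm:veto} they fail to converge for a generic one.

\section{Conclusion}

We asked in which sense training noise has to be stronger than real noise once the spectral architecture is given up. The comparison of variances does not survive. Uniformly over losses and priors, it is replaced by the factorization $\mu=\tilde\nu*\xi$ with a memoryless factor $\xi$. This condition gives the exact constant, and it is sufficient for all architectures with an input offset. For the squared error and an unrestricted architecture, an exponentially distributed variance covers all lower levels of Gaussian white noise with a dimension-free factor, whereas no training noise does so for all small perturbations.

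Some questions remain open. We have not determined the best factor for the squared error alone and a general pair $\mu,\nu$. We do not know whether Assumption~\ref{ass:vanish} can be omitted from the statement that every a-priori choice with a continuous positive likelihood fails for some fixed prior. Finally, all our results concern expected risks and do not include the sampling error of a finite training set.

\end{document}
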